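# Observable copies of the estimation error in the functional concurrent model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the real-valued Functional Concurrent Model with $n$ curves and Gaussian noise, the residuals at a fixed time provide $n-1$ independent copies of the stochastic error of the ridge estimator. We ask how many copies of the whole error curve can be computed from the data. The copies must be exchangeable with the error, given the covariates, for every coefficient function and every i.i.d. centered Gaussian noise. When the pairwise products of the covariate curves are linearly independent, the answer is $\rho(n)-1$, where $\rho$ is the Radon–Hurwitz number. The upper bound holds for arbitrary nonlinear and randomized statistics. The copies that attain it are valid for every continuous design and every i.i.d. symmetric noise, and give finite-sample simultaneous confidence bands at the levels $l/\rho(n)$, $1\le l<\rho(n)$. For other levels we use random pairings of the curves. Under i.i.d. symmetric noise, with $n\ge16$ a multiple of 4, their coverage in any norm is at least the nominal level minus $2n^{-2/3}$. The exponent is sharp for this procedure.

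**MSC subject classifications:** Primary 62G15, 62R10; secondary 62J07, 15A63.

**Keywords and phrases:** Concurrent model, ridge regression, simultaneous confidence band, exchangeability, Radon–Hurwitz number.

## 1. Introduction

When the parameter of a regression model is a function, its uncertainty should be described for all times at once. We study this problem in the Functional Concurrent Model (FCM)

$$Y_i(t)=\beta(t)X_i(t)+\epsilon_i(t),\qquad t\in\mathbb R,\quad i=1,\dots,n. \tag{1.1}$$

Manrique, Crambes and Hilgert [16] introduced a ridge estimator of $\beta$ and analyzed it on the whole real line, with no smoothness beyond continuity. For real-valued data and Gaussian noise, their Proposition 3.12 gives an exact Student interval with $n-1$ degrees of freedom at each fixed $t$. They also point out that the central limit theorem is unavailable in the supremum norm under their hypotheses. The usual route from intervals to a band is therefore closed.

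Student's interval exists because the residuals can be rotated into $n-1$ observable copies of the unobservable error. This suggests a question: *how many copies of the error, as a random curve, can be observed?* The difficulty is specific to the concurrent model. The design vector $(X_1(t),\dots,X_n(t))$ turns as $t$ varies, and the residual space turns with it.

Asymptotic bands for concurrent and varying coefficient models are given by Wu et al. [23] and Kneip et al. [12], among others. Finite-sample theory is best developed for a mean, where the design vector does not move. Hartigan [11] used groups of subsamples. Arlot et al. [3] obtained regions in arbitrary dimension by adding a remainder to a resampled quantile; see also Zinovev [24]. Closest to our question, Koning and Hemerik [13] studied subgroups of orthogonal matrices that remove the signal along one fixed design vector, and showed that their maximal order is $n$.

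For general regression designs, exact procedures include sign-perturbed sums [5] and the cyclic permutation test of Lei and Bickel [15]. The first inverts a test and the second changes the estimator. We show that both strategies can have an unbounded cost in the FCM (Proposition 5.1 and Theorem 3.5).

The objective of this paper is to answer the question above. The answer is governed by the classical problem of composing sums of squares [20]. The same algebra has been used in space–time coding [22], but we know of no earlier occurrence as a limit on statistical inference.

Section 2 gives the definitions. Section 3 determines the number of copies and derives confidence bands. Section 4 treats arbitrary confidence levels. Section 5 compares the bands with two standard methods, and Section 6 concludes. The proofs are collected in Section 7.

## 2. Estimator and hypotheses

### 2.1. The ridge estimator and its stochastic error

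All functions are real valued. Let $\mathcal C=C_0\cap L^2$ be the space of continuous square integrable functions on $\mathbb R$ that vanish at infinity. We view $X=(X_1,\dots,X_n)^\top$, $Y$ and $\epsilon$ as curves in $\mathbb R^n$. The Euclidean product $\langle\cdot,\cdot\rangle$, the norm $|\cdot|$ and multiplication by a matrix all act at each $t$ separately.

For a fixed $\lambda>0$, the Functional Ridge Regression Estimator (FRRE) of [16] is

$$\hat\beta_n=\frac{\langle X,Y\rangle}{|X|^2+\lambda}=D_X\beta+R_0,\qquad D_X=\frac{|X|^2}{|X|^2+\lambda},\qquad R_0=\frac{\langle X,\epsilon\rangle}{|X|^2+\lambda}.$$

Since $D_X$ is known, inference on $\beta$ reduces to controlling the stochastic error $R_0$.

More generally, a continuous weight $w:\mathbb R\to\mathbb R^n$, which may depend on $X$, defines a pointwise linear estimator $L(Y):=\langle w,Y\rangle$. Its stochastic error is $R_0:=L(\epsilon)$. The FRRE corresponds to $w=X/(|X|^2+\lambda)$.

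### 2.2. Notations and general hypotheses

Throughout, $\beta\in\mathcal C$, and $\epsilon_1,\dots,\epsilon_n$ are i.i.d. random elements of $\mathcal C$, independent of $X$. We work conditionally on the design, so $X\in\mathcal C^n$ is fixed and not identically zero. We use one of two hypotheses on the noise.

**(A1)** $\epsilon_1$ is a centered Gaussian process.

**(A2)** $\epsilon_1$ and $-\epsilon_1$ have the same law.

Hypothesis (A1) implies (A2). Neither restricts the correlations across time, and (A2) requires no moments.

**Definition 2.1.** Let $R_1,\dots,R_m$ be continuous random curves that are measurable functions of $Y$ and of an independent auxiliary variable $U$. They may depend on $X$ in any way. They are *replicas* under a hypothesis on the noise if $(R_0,R_1,\dots,R_m)$ is exchangeable for every $\beta\in\mathcal C$ and every noise law satisfying that hypothesis. The *number of degrees of freedom* $\mathrm{df}(X)$ is the largest number of replicas of the error of the FRRE under (A1).

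Write $n=2^{4a+b}n'$ with $n'$ odd and $0\le b\le3$. The Radon–Hurwitz number is $\rho(n)=8a+2^b$.

| $n$ | odd | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 1024 |
|---|---|---|---|---|---|---|---|---|---|
| $\rho(n)$ | 1 | 2 | 4 | 8 | 9 | 10 | 12 | 16 | 20 |

A *composition of size* $[r,k,n]$ is a bilinear map $B:\mathbb R^r\times\mathbb R^k\to\mathbb R^n$ with $|B(a,x)|=|a|\,|x|$. We use three classical facts.

**(F1)** A composition of size $[r,n,n]$ exists if and only if $r\le\rho(n)$ (Hurwitz and Radon; see [20]).

**(F2)** There are $\rho(n)-1$ skew-symmetric, pairwise anticommuting, orthogonal $n\times n$ matrices with integer entries [10]. These are necessarily signed permutation matrices.

**(F3)** If every nontrivial linear combination of $r$ real $n\times n$ matrices is invertible, then $r\le\rho(n)$ [1, 2].

## 3. Degrees of freedom of the FRRE

### 3.1. Existence of replicas

**Theorem 3.1.** *Let $w$ be a continuous weight and $m\ge1$. The error $L(\epsilon)$ has $m$ replicas under (A1) if and only if there are orthogonal matrices $Q_0,\dots,Q_m$ such that*

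$$\langle Q_i^\top w(t),\,Q_j^\top X(t)\rangle=0\qquad\text{for all }t\in\mathbb R\text{ and all }i\ne j. \tag{3.1}$$

*In that case, with $\sigma$ an independent uniform permutation of $\{0,\dots,m\}$, replicas are given by*

$$R_j=L\big(Q_{\sigma(j)}Q_{\sigma(0)}^\top Y\big),\qquad j=1,\dots,m. \tag{3.2}$$

*If the $Q_j$ are signed permutation matrices, these are replicas under (A2) as well.*

**Remark 3.2.** The random choice of $\sigma(0)$ removes the need for a group structure. This device goes back to Besag and Clifford [4] and appears in this form in Ramdas et al. [18]. The main content of the theorem is necessity: nonlinear statistics cannot produce more replicas than constant orthogonal matrices do.

Let $H$ be the linear span of $\{X(t):t\in\mathbb R\}$. We call $k=\dim H$ the rank of the design, and consider the following hypothesis.

**(A3)** No nonzero quadratic form on $H$ vanishes at $X(t)$ for all $t$.

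**Theorem 3.3.**

*(a) For every design, $\rho(n)-1\le\mathrm{df}(X)\le n-1$. Moreover, the error of the FRRE has $\rho(n)-1$ replicas under (A2).*

*(b) Under (A3), $\mathrm{df}(X)+1$ is the largest $r$ for which a composition of size $[r,k,n]$ exists. In particular, $\mathrm{df}(X)=n-1$ if and only if $k\le\rho(n)$.*

*(c) If the functions $X_iX_j$, $i\le j$, are linearly independent, then*

$$\mathrm{df}(X)=\rho(n)-1.$$

*If in addition $n$ is odd, no statistic has the same law as $R_0$ for all $\beta$ and all noises satisfying (A1).*

**Remark 3.4.** The condition in (c) holds almost surely for i.i.d. covariates whose values at some $n(n+1)/2$ times $t_l$ have a joint density. Indeed, the determinant of the matrix $(X_i(t_l)X_j(t_l))$ is a nonzero polynomial in these values. For such designs, all of Student's $n-1$ degrees of freedom survive only when $n=1,2,4$ or $8$.

For $n=4$, the three replicas are, up to random order and signs and the factor $(|X|^2+\lambda)^{-1}$,

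$$\begin{aligned}
&X_1Y_2-X_2Y_1+X_3Y_4-X_4Y_3,\\
&X_1Y_3-X_3Y_1+X_4Y_2-X_2Y_4,\\
&X_1Y_4-X_4Y_1+X_2Y_3-X_3Y_2.
\end{aligned}$$

Condition (3.1) is unchanged when $w$ is multiplied by a positive function. Theorem 3.3 therefore also holds for a positive continuous regularization function $\Lambda(t)$ that does not depend on $Y$.

### 3.2. Other pointwise estimators

Changing the estimator can increase the number of replicas. Let $C$ be a permutation matrix of order $m+1$, and take $w(t)$ orthogonal to $CX(t),\dots,C^mX(t)$. Then (3.1) holds with $Q_j=C^j$. This construction is in the spirit of [15].

Its cost is measured by the efficiency relative to least squares,

$$\mathrm{eff}(t)=\frac{\langle w(t),X(t)\rangle^2}{|w(t)|^2\,|X(t)|^2},$$

with $0/0=0$. Put $u(t)=X(t)/|X(t)|$ where $X(t)\neq0$.

**(A4)** The directions $u(t)$ are dense in the unit sphere of $\mathbb R^n$.

**Theorem 3.5.** *Assume (A4). If the error of a pointwise linear estimator with continuous weight has at least $\rho(n)$ replicas under (A1), then $\inf_{t:X(t)\ne0}\mathrm{eff}(t)=0$.*

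**Remark 3.6.** Hypothesis (A4) holds almost surely when the $X_i$ are independent Brownian bridges on $[0,1]$, extended by zero. Each $u(1/j)$, $j\ge2$, is uniform on the sphere. Hence this sequence visits a given open cap infinitely often with positive probability, and with probability one by Blumenthal's law.

### 3.3. Confidence bands

Let $N$ be any measurable functional of a continuous curve, with values in $[0,\infty]$. It may depend on $X$.

**Corollary 3.7.** *Assume (A2), and let $R_1,\dots,R_{\rho(n)-1}$ be the replicas of Theorem 3.3(a). For $1\le l<\rho(n)$, let $q$ be the $l$-th smallest of $N(R_1),\dots,N(R_{\rho(n)-1})$. Then*

$$P\big(N(\hat\beta_n-D_X\beta)<q\big)\le\frac{l}{\rho(n)}\le P\big(N(\hat\beta_n-D_X\beta)\le q\big).$$

In the absence of ties the coverage is exact. The choice $N(R)=\sup_{X(t)\ne0}|X(t)|\,|R(t)|/D_X(t)$ gives the band

$$\left|\beta(t)-\frac{\hat\beta_n(t)}{D_X(t)}\right|\le\frac{q}{|X(t)|}\qquad\text{for all }t\text{ with }X(t)\ne0. \tag{3.3}$$

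Here $q\le\sup_t|\epsilon(t)|<\infty$. Level 90% is available when 32 divides $n$ and $\rho(n)=10$, and level 95% when $n=1024$. These arithmetic restrictions motivate the next section.

## 4. Confidence bands of arbitrary level

### 4.1. Random pairings

Let $n$ be even, and let $\mathcal J$ be the set of skew-symmetric signed permutation matrices. Choosing $J\in\mathcal J$ amounts to splitting $\{1,\dots,n\}$ into ordered pairs. Define

$$R^J=\frac{\langle X,JY\rangle}{|X|^2+\lambda}=\frac{\sum_{\text{pairs }(i,j)}(X_iY_j-X_jY_i)}{|X|^2+\lambda}.$$

Since $\langle X,JX\rangle=0$, each $R^J$ has exactly the law of $R_0$ under (A2). By Theorem 3.3(c), however, a large number of them cannot in general be exchangeable with $R_0$. A lack of exchangeability can invalidate randomization tests [21]. We bound its effect here.

For $\gamma\in(0,1)$, let

$$q_\gamma=\min\{s:P_J(N(R^J)\le s)\ge\gamma\},$$

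where $P_J$ is the uniform law on $\mathcal J$ and the data are held fixed.

**Theorem 4.1.** *Assume (A2), and let $n\ge16$ be a multiple of 4. For every design, every $N$ and every $\gamma\in(0,1)$,*

$$P\big(N(R_0)\le q_\gamma\big)\ge\gamma-2n^{-2/3},\qquad P\big(N(R_0)<q_\gamma\big)\le\gamma+2n^{-2/3}.$$

**Theorem 4.2.** *Let $N$ be the supremum norm and $\gamma\in(0,1)$.*

*(a) There is $c>0$, depending only on $\gamma$, with the following property. For every sufficiently large multiple $n$ of 4, some design and some noise satisfying (A2) give*

$$P\big(N(R_0)\le q_\gamma\big)\le\gamma-cn^{-2/3}.$$

*(b) If $n\equiv2\pmod4$, this probability can be made arbitrarily close to $1/2$ by a choice of design and of noise satisfying (A2).*

When all the $X_i$ are equal, $R^J$ is a difference of two half-sample sums, and the procedure is classical half-sampling [17]. The determinants $X_iY_j-X_jY_i$ are what cancel the signal for an arbitrary design.

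### 4.2. Further remarks

**Remark 4.3 (Size and computation).** Markov's inequality gives

$$P(q_\gamma>s)\le\frac{P(N(R_0)>s)}{1-\gamma}.$$

The radius therefore inherits every rate of convergence of the stochastic error.

In practice one draws $m$ independent pairings and takes the $l$-th smallest value of $N(R^J)$. Given the data, this is distributed as $q_V$, where $V$ is an independent Beta$(l,m+1-l)$ variable. Averaging over $V$ shows that Theorem 4.1 holds for this radius with $\gamma=l/(m+1)$.

**Remark 4.4 (Intercept and asymmetric noise).** Suppose the model has a functional intercept and arbitrary i.i.d. noise. Differences of disjoint pairs of observations then satisfy (1.1) and (A2). Corollary 3.7 and Theorem 4.1 apply to the FRRE computed from these differences, with $n$ replaced by their number.

## 5. Comparison with two standard methods

The band (3.3) is based on the statistic $\Psi(e)=\sup_{X(t)\neq0}|\langle u(t),e(t)\rangle|$, evaluated at $e=\epsilon$. Let $D$ range over the diagonal sign matrices, and let $r=Y-\langle u,Y\rangle u$ be the least squares residual. There are two familiar ways to calibrate $\Psi$.

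- The wild bootstrap uses a quantile of $\Psi(Dr)$ as the radius.
- Test inversion keeps a candidate $b\in\mathcal C$ when its sign-flip $p$-value is large. This $p$-value is the proportion of $D$ with $\Psi(D(Y-bX))\ge\Psi(Y-bX)$.

**Proposition 5.1.** *Let $n\ge2$ and let the $X_i$ be the Brownian bridges of Remark 3.6. Let $\epsilon_i=\xi_i\psi$, where the $\xi_i$ are independent standard normal variables and $\psi\in\mathcal C$ equals 1 on $[0,1]$. Almost surely:*

*(a) $\Psi(Dr)<\Psi(\epsilon)$ for every $D$. The wild bootstrap band thus has coverage zero at every level.*

*(b) For every $t_0\in(0,1)$ and every $z\in\mathbb R$, some $b\in\mathcal C$ with $b(t_0)=z$ has $p$-value one. The smallest band containing the inverted set thus has infinite width throughout $(0,1)$.*

*(c) For even $n$, the band (3.3), calibrated as in Section 3 or Section 4, has $q=\Psi(\epsilon)$. This is the smallest radius that covers $\beta$.*

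## 6. Conclusions

The error curve of the FRRE has $n-1$ degrees of freedom for a design of rank one, and $\rho(n)-1$ when the products $X_iX_j$ are linearly independent. For intermediate ranks under (A3), computing this number is equivalent to Hurwitz's problem on compositions, which remains open in general. Under symmetric noise, replicas yield finite-sample bands with no central limit theorem and no estimate of the noise covariance.

The upper bounds concern replicas. They do not rule out exact bands built on another principle, and Theorem 4.2 concerns only the random pairing procedure. We have not treated complex-valued curves or several covariates. We have also not treated regularization parameters chosen from $Y$, although the band (3.3) does not depend on $\lambda$.

## 7. Proofs

### 7.1. Proof of Theorem 3.1

**Sufficiency.** By (3.1), $L(Q_iQ_j^\top\beta X)=0$ for $i\ne j$. Put $\epsilon'=Q_{\sigma(0)}^\top\epsilon$. Then

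$$R_j=L(Q_{\sigma(j)}\epsilon'),\qquad j=0,\dots,m.$$

The law of $\epsilon$ is invariant under orthogonal matrices under (A1), and under signed permutation matrices under (A2). In either case, the conditional law of $\epsilon'$ given $\sigma$ is the law of $\epsilon$. So $\epsilon'$ is independent of $\sigma$. The vector $(R_0,\dots,R_m)$ is thus an independent uniform rearrangement of $(L(Q_j\epsilon'))_{j}$, and is exchangeable.

**Necessity.** We may assume $w\not\equiv0$. Let $R_j=R_j(Y,U)$, $1\le j\le m$, be replicas under (A1). Set

$$\mathcal N=\{Q\in O(n):\langle w,QX\rangle\equiv0\},\qquad d=\dim O(n)=n(n-1)/2.$$

The set $\mathcal N$ is compact, and $d+1\ge n$.

*Step 1: a finite-dimensional submodel.* Let $\mathcal V$ be the span of the functions $w_i$ and $w_iX_j$. Call a finite set of times *determining* if the only element of $\mathcal V$ vanishing on it is zero.

There is a determining set with $\dim\mathcal V$ points. By continuity of the evaluation determinant, its small translates are also determining. We can therefore choose $d+1$ pairwise disjoint determining sets. Denote their union by $\{t_1,\dots,t_p\}$.

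Choose continuous compactly supported functions $\psi_l$ with $\psi_l(t_{l'})=\mathbf 1_{l=l'}$. Let $F\subset\mathcal C$ be the span of all $\psi_l$ and $\psi_lX_j$. For $b\in\mathbb R^p$ put $\beta_b=\sum_lb_l\psi_l$, so that $\beta_bX\in F^n$.

Fix a basis of $F$ and identify $F^n$ with the space of $n\times\dim F$ matrices. Consider the noises in $F^n$ whose rows are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite. They form a full exponential family, so the Gram matrix $W=\epsilon^\top\epsilon$ is sufficient and complete [14, Section 4.3]. Recall that two elements $e,e'$ of $F^n$ have the same Gram matrix if and only if $e'=Qe$ for some $Q\in O(n)$.

*Step 2: exchangeability given $W$.* Fix $b$, a bounded measurable function $\varphi$ and a permutation $\tau$. Under $\beta=\beta_b$, the variable

$$\Delta=\varphi(R_0,\dots,R_m)-\varphi(R_{\tau(0)},\dots,R_{\tau(m)})$$

is a function of $(\epsilon,U)$ with mean zero for every $\Sigma$. By sufficiency, $\mathbb E[\Delta\mid W]$ has a version that does not depend on $\Sigma$. By completeness, it vanishes. Hence

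$$(W,R_0,\dots,R_m)\overset{d}{=}(W,R_{\tau(0)},\dots,R_{\tau(m)}). \tag{7.1}$$

From now on $\Sigma$ is the identity.

*Step 3: every replica comes from a matrix in $\mathcal N$.* The set $\mathcal A_0=\{(e^\top e,L(e)):e\in F^n\}$ is $\sigma$-compact, hence Borel, and it contains $(W,R_0)$. Fix $j\ge1$. By (7.1), it almost surely contains $(W,R_j)$.

For each $b$, the observation $Y$ has a positive Lebesgue density on $F^n$. So for each $b$, and almost every value $(y,v)$ of $(Y,U)$,

$$R_j(y,v)=L\big(Q(y-\beta_bX)\big)\quad\text{for some }Q\in O(n). \tag{7.2}$$

The set of $(y,v,b)$ satisfying (7.2) is measurable, being a preimage of $\mathcal A_0$. By Fubini's theorem, for almost every $(y,v)$, property (7.2) holds for almost every $b$.

Fix such a pair $(y,v)$ and put $c_l(Q)=\langle w(t_l),QX(t_l)\rangle$. Evaluating (7.2) at $t_l$ gives

$$b_l\,c_l(Q)=L(Qy)(t_l)-R_j(y,v)(t_l).$$

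Suppose that $Q\notin\mathcal N$. Then $\langle w,QX\rangle$ is a nonzero element of $\mathcal V$, so it is nonzero somewhere in each determining set. Thus $c_l(Q)\ne0$ for all $l$ in some set $S$ of $d+1$ indices. It follows that $(b_l)_{l\in S}$ lies in the image of

$$Q\longmapsto\left(\frac{L(Qy)(t_l)-R_j(y,v)(t_l)}{c_l(Q)}\right)_{l\in S}.$$

This is a smooth map from an open subset of the $d$-dimensional manifold $O(n)$ to $\mathbb R^{d+1}$. Its image is Lebesgue null.

There are finitely many sets $S$. Hence, for almost every $b$, the matrix in (7.2) belongs to $\mathcal N$. For such a matrix the term involving $\beta_b$ vanishes, so $R_j(y,v)=L(Qy)$. Taking $\beta=0$ from now on, we have almost surely

$$R_j\in\{L(J\epsilon):J\in\mathcal N\},\qquad j=1,\dots,m. \tag{7.3}$$

*Step 4: identification.* We claim that, for almost every $e\in F^n$, every $n\times n$ matrix $A$ satisfies

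$$L(Ae)\equiv0\ \Longrightarrow\ A^\top w\equiv0. \tag{7.4}$$

Consider the map $A\mapsto(\langle A^\top w(t_l),e(t_l)\rangle)_{l\le p}$, defined on matrices modulo $\{A:A^\top w\equiv0\}$. Its entries depend linearly on $e$.

Choose $e$ equal to the $i$-th basis vector of $\mathbb R^n$ at all points of the $i$-th determining set, for $i\le n$. If $A$ is in the kernel, the coordinate $(A^\top w)_i\in\mathcal V$ vanishes on that set, hence identically. So the map is injective for this $e$. One of its maximal minors is therefore a nonzero polynomial in $e$, which proves the claim.

*Step 5: conclusion.* By (7.3), the vector $(W,R_0,\dots,R_m)$ almost surely belongs to the $\sigma$-compact set

$$\mathcal A=\big\{(e^\top e,L(e),L(J_1e),\dots,L(J_me)):e\in F^n,\ J_1,\dots,J_m\in\mathcal N\big\}.$$

By (7.1), the same holds after any permutation of $R_0,\dots,R_m$. Fix an outcome for which all these memberships hold and $\epsilon$ satisfies (7.4).

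Placing $R_j$ first, we obtain $Q_j\in O(n)$ and $J_{ij}\in\mathcal N$ such that

$$R_j=L(Q_j\epsilon),\qquad R_i=L(J_{ij}Q_j\epsilon)\quad(i\ne j).$$

Do this for each $j$. The two expressions for $R_i$, together with (7.4), give $Q_i^\top w=Q_j^\top J_{ij}^\top w$. Therefore

$$\langle Q_i^\top w,Q_j^\top X\rangle=\langle w,J_{ij}X\rangle\equiv0,$$

which is (3.1). □

### 7.2. Proofs of the other results of Section 3

*Proof of Theorem 3.3.* For the FRRE, (3.1) says that $Q_0^\top X(t),\dots,Q_m^\top X(t)$ are pairwise orthogonal for every $t$.

(a) At a time where $X(t)\ne0$, this forces $m+1\le n$. For the lower bound, take $Q_0=I$ together with the matrices of (F2). Then $Q_iQ_j^\top$ is skew-symmetric for $i\ne j$, so (3.1) holds with signed permutation matrices.

(b) By (A3), condition (3.1) is equivalent to $\langle Q_i^\top x,Q_j^\top x\rangle=0$ for all $x\in H$ and $i\neq j$. In that case $B(a,x)=\sum_ja_jQ_j^\top x$ is a composition of size $[m+1,k,n]$.

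Conversely, let $B$ be such a composition on $\mathbb R^{m+1}\times H$, and let $(\mathbf e_j)$ be the standard basis. Each $B(\mathbf e_j,\cdot)$ is an isometry of $H$ into $\mathbb R^n$ and extends to an orthogonal map $Q_j^\top$. Expanding $|B(\mathbf e_i+\mathbf e_j,x)|^2=2|x|^2$ gives the required orthogonality.

Exchanging the two arguments shows that size $[n,k,n]$ is possible if and only if size $[k,n,n]$ is. The last assertion of (b) follows from (F1).

(c) The hypothesis means that $k=n$ and (A3) holds. The formula follows from (b) and (F1).

Now suppose that a statistic $R_1$ merely has the law of $R_0$. Step 2, applied to $\Delta=\varphi(R_0)-\varphi(R_1)$, gives $(W,R_0)\overset d=(W,R_1)$. Step 3 uses nothing more, so $\mathcal N$ is nonempty. Under the present hypothesis its elements are skew-symmetric and invertible, which forces $n$ to be even. □

*Proof of Theorem 3.5.* Suppose that there are $m$ replicas and that $\mathrm{eff}\ge c^2>0$ wherever $X\ne0$. Take matrices satisfying (3.1). For $a\in\mathbb R^{m+1}$ put $M=\sum_ja_jQ_j^\top$. Then

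$$\langle Q_i^\top w,MX\rangle=a_i\langle w,X\rangle.$$

By the Cauchy–Schwarz inequality, $|Mu(t)|\ge c\max_i|a_i|$. By (A4), this bound extends to the whole unit sphere. So $M$ is invertible whenever $a\ne0$, and (F3) gives $m+1\le\rho(n)$. □

*Proof of Corollary 3.7.* Break ties at random. By exchangeability, the rank of $N(R_0)$ among the $\rho(n)$ values is uniform. The event that this rank is at most $l$ contains $\{N(R_0)<q\}$ and is contained in $\{N(R_0)\le q\}$. □

### 7.3. Proof of Theorem 4.1

Let $B_n$ be the group of signed permutation matrices. Let $G$ be the subgroup in which the permutation is even and the number of negative entries is even. An element of $\mathcal J$ has $n/2$ transpositions and $n/2$ negative entries, so $\mathcal J\subset G$ when $4\mid n$.

Let $\mu$ be the uniform law on $G$, and define

$$Tf(g)=\frac1{|\mathcal J|}\sum_{J\in\mathcal J}f(Jg).$$

The next lemma uses the character method of Diaconis and Shahshahani [6]. Gamburd [8] applied similar estimates to fixed-point-free involutions of the symmetric group $S_n$.

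**Lemma 7.1.** *If $n\ge16$ and $4\mid n$, then for every $f:G\to\mathbb R$,*

$$\|Tf-\mu f\|_{L^2(\mu)}\le\frac2n\,\|f-\mu f\|_{L^2(\mu)}.$$

*Proof.* The set $\mathcal J$ is a conjugacy class of $B_n$. So $T$ acts on the isotypic component of an irreducible character $\chi$ of $B_n$ as the scalar $\chi(J)/\chi(I)$.

The four one-dimensional characters are trivial on $G$. Hence $f-\mu f$, extended by zero, is orthogonal to them. It suffices to prove $|\chi(J)|/\chi(I)\le2/n$ for all other $\chi$.

Each irreducible representation of $B_n$ is of one of two types [9]. It is either induced from $B_k\times B_{n-k}$ with $0<k<n$, or it is an irreducible representation of $S_n$, possibly multiplied by the product of the signs.

For the first type, the induced character formula bounds the ratio by the proportion of $k$-subsets that are unions of pairs of $J$. This is zero for odd $k$. For even $k$ we may assume $k\le n/2$, and the proportion is

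$$\frac{1\cdot3\cdots(k-1)}{(n-1)(n-3)\cdots(n-k+1)}\le\frac1{n-1}.$$

For the second type, consider first the partitions $(n-1,1)$, $(n-2,2)$ and $(n-2,1,1)$. Their dimensions are $n-1$, $n(n-3)/2$ and $(n-1)(n-2)/2$. Their character values on a fixed-point-free involution are $-1$, $n/2$ and $-(n-2)/2$. The absolute ratios are thus at most $1/(n-3)$, and the same holds for the conjugate partitions.

By Rasala [19], for $n\ge15$ every other irreducible character of $S_n$ of dimension greater than one has dimension at least $n(n-1)(n-5)/6$. The bound of Fomin and Lulov [7] (see also [8, (4.11) and Theorem 4.4]) gives

$$\chi(J)^2\le2^n\binom n{n/2}^{-1}\chi(I)\le\sqrt{2n}\,\chi(I).$$

Therefore, for $n\ge16$,

$$\frac{\chi(J)^2}{\chi(I)^2}\le\frac{6\sqrt{2n}}{n(n-1)(n-5)}\le\frac4{n^2}.\qquad\square$$

*Proof of Theorem 4.1.* Under (A2) we may replace $\epsilon$ by $g\epsilon$, with $g\sim\mu$ independent of $\epsilon$. Condition on $\epsilon$ and put $f(g)=N(L(g\epsilon))$. Then $N(R_0)=f(g)$, and $q_\gamma=q_\gamma(g)$ is the $\gamma$-quantile of $f(Jg)$.

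Let $\delta=n^{-2/3}$. An indicator has variance at most $1/4$. So Lemma 7.1 and Chebyshev's inequality give, for every $A\subset G$,

$$\mu\big(|T\mathbf 1_A-\mu(A)|\ge\delta\big)\le\frac1{n^2\delta^2}=\delta. \tag{7.5}$$

For the first bound we may assume $\gamma>\delta$. Choose $s$ with $\mu(f<s)\le\gamma-\delta\le\mu(f\le s)$. If $q_\gamma(g)<s$, then $T\mathbf 1_{\{f<s\}}(g)\ge\gamma$. By (7.5), this has probability at most $\delta$. Hence

$$\mu(f\le q_\gamma)\ge\mu(f\le s)-\mu(q_\gamma<s)\ge\gamma-2\delta.$$

For the second bound we may assume $\gamma+\delta<1$. Choose $s$ with $\mu(f<s)\le\gamma+\delta\le\mu(f\le s)$. If $q_\gamma(g)>s$, then $T\mathbf 1_{\{f\le s\}}(g)<\gamma$. This again has probability at most $\delta$. Hence

$$\mu(f<q_\gamma)\le\mu(f<s)+\mu(q_\gamma>s)\le\gamma+2\delta.\qquad\square$$

### 7.4. Proof of Theorem 4.2

Put $\alpha=1-\gamma$. For a function $f$ on a group containing $\mathcal J$, let

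$$p_f(g)=P_J\big(f(Jg)\ge f(g)\big).$$

The value $f(g)$ exceeds the $\gamma$-quantile of $f(Jg)$ exactly when $p_f(g)\le\alpha$. We first show that the supremum norm can reproduce the ordering of any even function $f$.

**Lemma 7.2.** *Let $\Gamma$ be a subgroup of $B_n$ containing $\mathcal J$, and let $f:\Gamma\to\mathbb R$ satisfy $f(-g)=f(g)$. There are designs and noises satisfying (A2) for which $P(\|R_0\|_\infty>q_\gamma)$ is arbitrarily close to the proportion of $g\in\Gamma$ with $p_f(g)\le\alpha$.*

*Proof.* Let $K$ be large. Let $Z$ be an $n\times K$ matrix whose rows are i.i.d. and uniform among the $2K$ signed basis vectors of $\mathbb R^K$. Let $\Omega$ be the set of its possible values with orthogonal rows. Then $P(Z\notin\Omega)\le n^2/K$.

Fix a unit vector $x\in\mathbb R^n$ with distinct positive coordinates. For $z\in\Omega$, the unit vector $z^\top x$ determines $z$. Hence

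$$\theta:=\max\{|\langle z^\top x,z'^\top x\rangle|:z,z'\in\Omega,\ z'\ne\pm z\}<1.$$

After an increasing affine transformation, we may assume that $f$ takes values in $(\theta,1]$.

The group $\Gamma$ acts freely on $\Omega$. Choose one point $z_0$ in each orbit and set $c(gz_0)=f(g)$. Let $(\psi_z)_{z\in\Omega}$ be nonnegative continuous functions with maximum 1 and disjoint supports in $[0,1]$. Take a design with $X(t)=x$ on $[0,1]$, and the noise

$$\epsilon(t)=\sum_{z\in\Omega}c(z)\,\psi_z(t)\,Zz^\top x.$$

Each $\epsilon_i$ is the same linear function of the $i$-th row of $Z$. So the $\epsilon_i$ are i.i.d. and satisfy (A2).

On $\{Z\in\Omega\}$,

$$(1+\lambda)\|R_0\|_\infty=\max_{z\in\Omega}c(z)\,|\langle Z^\top x,z^\top x\rangle|=c(Z).$$

Likewise $(1+\lambda)\|R^J\|_\infty=c(JZ)$. Given its orbit, $Z=gz_0$ with $g$ uniform on $\Gamma$. Letting $K\to\infty$ proves the lemma. □

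*Proof of (b).* Take $\Gamma=B_n$, and let $f(g)$ be the sign of the underlying permutation. Since $n/2$ is odd, $f(Jg)=-f(g)$. So $p_f$ equals 0 on half of the group and 1 on the other half. Apply Lemma 7.2. □

*Proof of (a).* We take $\Gamma=G$. Let $\eta>0$ be a small constant depending only on $\gamma$. Let $k$ be an odd integer with $k\sim\eta n^{1/3}$, and put $\delta=k/n$. Throughout, $n$ is large.

*Step 1: a function with unusually small averages on a set of measure of order $\delta$.* Suppose that row $i$ of $g$ has its nonzero entry $s_i$ in column $\pi(i)$. Under $\mu$, the signs are independent of $\pi$, and any $n-1$ of them are independent and fair. Any $n-2$ values of $\pi$, or of $\pi^{-1}$, have the same joint law as for a uniform permutation.

Define the even functions

$$\zeta_b(g)=s_b\,s_{\pi^{-1}(b)},\qquad h_0=\operatorname{sign}(\zeta_1+\dots+\zeta_k).$$

We will use twice the following fact. If the vertices of a forest carry independent fair signs, the products along its edges are independent fair signs.

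The edges $\{b,\pi^{-1}(b)\}$, $b\le k$, form a forest unless $\pi$ has a cycle inside $\{1,\dots,k\}$. The latter event has probability at most $\sum_{l\ge1}\delta^l\le2\delta$. Thus $|\mu h_0|\le2\delta$.

Let $A$ be the set of $g$ for which some $a\le k$ satisfies

$$\pi(a)=a,\qquad \pi^{-1}(b)>k\ \text{ for all }b\le k,\ b\ne a,\qquad s_a\sum_{j\ne a}s_j\ge\sqrt n.$$

The index $a$ is then unique, and $A=-A$. Since $k^2/n\to0$, the central limit theorem gives $\mu(A)/\delta\to P(N(0,1)\ge1)$. Hence $\delta/10\le\mu(A)\le\delta$.

Fix $g\in A$. A uniform $J\in\mathcal J$ consists of a uniform unordered pairing and one independent fair sign for each pair. If $a$ is paired with $j$, then $\zeta_a(Jg)=-s_as_j$. So the mean of $\zeta_a(Jg)$ is at most $-n^{-1/2}$.

Now let $b\le k$ with $b\ne a$. Up to a sign determined by $g$ and the pairing, $\zeta_b(Jg)$ is the product of the signs of the pairs containing $b$ and $\pi^{-1}(b)$. Join these two pairs by an edge, for each such $b$.

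The sets $\{b,\pi^{-1}(b)\}$ are disjoint. A cycle of length $l$ in the resulting multigraph is therefore specified by a sequence of $l$ oriented edges, and it prescribes $l$ pairs. The probability that a cycle exists, loops included, is at most

$$\sum_{l\ge1}\left(\frac{2k}{n-2k}\right)^l\le3\delta.$$

Given a pairing with no cycle, the variables $\zeta_b(Jg)$, $b\ne a$, are independent fair signs. The conditional mean of $h_0(Jg)$ is then $\iota\,\zeta_a(Jg)$, where

$$\iota=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}.$$

It follows that, for $g\in A$,

$$Th_0(g)\le-(2kn)^{-1/2}+6\delta=\delta\Big(6-\sqrt{n/(2k^3)}\Big).$$

Put $h=\alpha+\frac{\alpha\gamma}4(h_0-\mu h_0)$. Since $n/k^3\to\eta^{-3}$, a small enough $\eta$ gives

$$\mu h=\alpha,\qquad\frac\alpha2\le h\le1-\frac\gamma2,\qquad Th\le\alpha-3\delta\ \text{ on }A. \tag{7.6}$$

*Step 2: construction of $f$.* Define an even function $f$ at random, independently on the classes $\{g,-g\}$. On $A$, set $f=1$. For $g\notin A$, set $f(g)=2-V_g$ with probability $h(g)$, where $V_g$ is uniform on $(0,1)$, and set $f(g)=0$ otherwise.

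Since $Jg\ne\pm g$, given $f(g)$ the variable $p_f(g)$ is an average of $|\mathcal J|/2$ independent indicators. Let $\bar p(g)$ be its conditional mean. As $|\mathcal J|\ge2^{n/2}$, Chebyshev's inequality gives

$$P\big(p_f(g)>\bar p(g)+1/n\big)=O(1/n).$$

It is therefore enough to bound from below the probability that $\bar p(g)\le\alpha-1/n$.

For $g\in A$ we have $\bar p\le Th+T\mathbf 1_A$. By Lemma 7.1, $T\mathbf 1_A\le2\delta$ outside a set of measure at most $4/(n^2\delta)=O(1/n)$. On the rest of $A$, (7.6) gives $\bar p\le\alpha-\delta\le\alpha-1/n$.

For $g\notin A$ with $f(g)=2-V_g$, we have $\bar p(g)\le V_g\,Th(g)$. Since $Th\ge\alpha/2$, this bound exceeds $\alpha-1/n$ with probability at most

$$\frac2\alpha\left(|Th(g)-\alpha|+\frac1n\right).$$

By Lemma 7.1, the $\mu$-average of this quantity is $O(1/n)$.

Combining the two cases,

$$\begin{aligned}
\mathbb E\,\mu(p_f\le\alpha)&\ge\mu(A)+\mu(h\mathbf 1_{A^c})-O(1/n)\\
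&=\alpha+\mu\big((1-h)\mathbf 1_A\big)-O(1/n)\\
&\ge\alpha+\gamma\delta/20-O(1/n).
\end{aligned}$$

Some realization of $f$ satisfies the same bound. Since $\delta\sim\eta n^{-2/3}$, Lemma 7.2 completes the proof. □

### 7.5. Proof of Proposition 5.1

Let $\xi=(\xi_1,\dots,\xi_n)^\top$. By Remark 3.6, $\Psi(Q\epsilon)=|Q\xi|=|\xi|$ for every orthogonal $Q$. This proves (c).

(a) By density of the directions,

$$\Psi(Dr)=\max_{|v|=1}\big|\langle Dv,\ \xi-\langle v,\xi\rangle v\rangle\big|\le|\xi|.$$

Equality requires $v\perp\xi$ and $Dv=\pm\xi/|\xi|$. These imply $\langle D\xi,\xi\rangle=0$, which has probability zero for each of the finitely many $D$.

(b) On $(0,1)$ write

$$Y-bX=r+hu,\qquad h=\langle u,\xi\rangle+(\beta-b)|X|.$$

Then $\Psi(Y-bX)=\sup|h|$. The condition $b(t_0)=z$ prescribes $h(t_0)$. Choose $M>\max(|\xi|,|h(t_0)|)$.

For $D\ne\pm I$, define on the unit sphere

$$\Phi_D(v)=\langle Dv,\ Mv+\xi-\langle v,\xi\rangle v\rangle.$$

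Choose $i,j$ with $D_{ii}=1$ and $D_{jj}=-1$. As $\theta\to0$,

$$\Phi_D(\mathbf e_i\cos\theta+\mathbf e_j\sin\theta)=M-2\theta\xi_j+O(\theta^2).$$

Since $\xi_j\ne0$ almost surely, $\Phi_D>M$ on a nonempty open set. By density and continuity of $u$, we can choose distinct times $t_D\in(0,1)\setminus\{t_0\}$ with $\Phi_D(u(t_D))>M$.

For $b=\beta$ we have $|h|\le|\xi|<M$. Modify $b$ continuously in small disjoint neighborhoods of $t_0$ and of the $t_D$, so that $b(t_0)=z$, $h(t_D)=M$ and $|h|\le M$ everywhere. This is possible because, for $n\ge2$, the curve $X$ almost surely has no zero in $(0,1)$.

Then $\Psi(Y-bX)=M$. For $D\ne\pm I$,

$$\Psi(D(Y-bX))\ge\Phi_D(u(t_D))>M.$$

For $D=\pm I$ the two statistics are equal. The $p$-value of $b$ is therefore one. □

## References

[1] Adams, J. F. (1962). Vector fields on spheres. *Annals of Mathematics*, 75:603–632.

[2] Adams, J. F., Lax, P. D., and Phillips, R. S. (1965). On matrices whose real linear combinations are nonsingular. *Proceedings of the American Mathematical Society*, 16:318–322.

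[3] Arlot, S., Blanchard, G., and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *The Annals of Statistics*, 38:51–82.

[4] Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*, 76:633–642.

[5] Csáji, B. C., Campi, M. C., and Weyer, E. (2015). Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63:169–181.

[6] Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57:159–179.

[7] Fomin, S. and Lulov, N. (1997). On the number of rim hook tableaux. *Journal of Mathematical Sciences*, 87:4118–4123.

[8] Gamburd, A. (2006). Poisson–Dirichlet distribution for random Belyi surfaces. *The Annals of Probability*, 34:1827–1848.

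[9] Geissinger, L. and Kinch, D. (1978). Representations of the hyperoctahedral groups. *Journal of Algebra*, 53:1–20.

[10] Geramita, A. V. and Pullman, N. J. (1974). A theorem of Hurwitz and Radon and orthogonal projective modules. *Proceedings of the American Mathematical Society*, 42:51–56.

[11] Hartigan, J. A. (1969). Using subsample values as typical values. *Journal of the American Statistical Association*, 64:1303–1317.

[12] Kneip, A., Liebl, D., and Otto, S. (2026). Combining concurrent and historical functional linear regression. arXiv:2608.19874.

[13] Koning, N. W. and Hemerik, J. (2022). More efficient exact group-invariance testing: using a representative subgroup. arXiv:2202.00967.

[14] Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*. Springer, New York, third edition.

[15] Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika*, 108:397–412.

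[16] Manrique, T., Crambes, C., and Hilgert, N. (2018). Ridge regression for the functional concurrent model. *Electronic Journal of Statistics*, 12:985–1018.

[17] McCarthy, P. J. (1969). Pseudo-replication: half samples. *Review of the International Statistical Institute*, 37:239–264.

[18] Ramdas, A., Barber, R. F., Candès, E. J., and Tibshirani, R. J. (2023). Permutation tests using arbitrary permutation distributions. *Sankhya A*, 85:1156–1177.

[19] Rasala, R. (1977). On the minimal degrees of characters of $S_n$. *Journal of Algebra*, 45:132–181.

[20] Shapiro, D. B. (2000). *Compositions of Quadratic Forms*. De Gruyter, Berlin.

[21] Southworth, L. K., Kim, S. K., and Owen, A. B. (2009). Properties of balanced permutations. *Journal of Computational Biology*, 16:625–638.

[22] Tarokh, V., Jafarkhani, H., and Calderbank, A. R. (1999). Space–time block codes from orthogonal designs. *IEEE Transactions on Information Theory*, 45:1456–1467.

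[23] Wu, C. O., Chiang, C.-T., and Hoover, D. R. (1998). Asymptotic confidence regions for kernel smoothing of a varying-coefficient model with longitudinal data. *Journal of the American Statistical Association*, 93:1388–1402.

[24] Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.
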